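# When Are Balanced Classes the Hardest Case for a Robust Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a symmetric classification problem, the Bayes risk is largest when the classes are balanced. For two Gaussian classes, the natural risk of the optimal adversarial classifier is known to share this property exactly when the adversary removes at most half of the margin. We ask what happens with $K$ classes, in a one-vs-rest Gaussian mixture under $\ell_\infty$ attacks. The one-half rule remains correct locally for every $K$, but it fails globally for every $K\ge3$. If $A$ and $B$ are the class separations seen by the classifier before and after the attack, then balance is the worst case exactly when $B$ is at least a critical value. We show that this value is the median of $A/2$, $\sqrt{2\ln K}$ and $A$, up to an additive $O(\sqrt{\ln\ln K})$. At low signal strength, removing a $\Theta(1/\ln K)$ fraction of the margin is already enough. We also find the exact error exponent under the worst class proportions. In an explicit range of parameters, a vanishing change in the proportions moves the accuracy gap to the Bayes classifier from $0$ to $1$.

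## 1. Introduction

Classifiers that resist adversarial perturbations are often less accurate on natural inputs, and this loss can be forced by the data distribution (Tsipras et al., 2019). Gaussian mixtures are the standard setting in which it can be computed, because the optimal adversarial classifier for two classes is known (Bhagoji et al., 2019; Dan et al., 2020).

Class proportions are one source of the loss. Dobriban et al. (2020) showed that imbalance creates a tradeoff for two Gaussian classes, and they also treated three classes with collinear means. Adversarial training on imbalanced and long-tailed data has been studied by Wang et al. (2021), Wu et al. (2021) and Zhang et al. (2026). For general multiclass distributions, García Trillos et al. (2023) and Dai et al. (2023) characterize or bound the optimal *adversarial* risk. To our knowledge, none of these works determines which proportions maximize the *natural* risk of the optimal adversarial classifier.

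The closest work is that of Mousavi Hosseini et al. (2021), who answer this question for two classes. They find a *standard* regime, in which the natural risk peaks at balance, and a *surprising* regime, in which balance is a local minimum between two peaks. The second regime requires a strong adversary, one that removes more than half of the margin. Long-tailed problems, however, have many classes. We show that the two-regime picture then breaks down. A third regime appears, in which every small imbalance lowers the risk and a larger one raises it. We locate this regime and compute how much accuracy is lost in it.

## 2. Preliminaries and Notation

We write $\phi$ and $\Phi$ for the standard Gaussian density and CDF, and $Z_0,Z_1,\dots$ for independent standard Gaussians. Also $\|x\|_\Sigma=\sqrt{x^T\Sigma x}$ and $t_+=\max(t,0)$. The adversarial risk of a Borel classifier $f$ is
$$R^{adv}(f)=\mathbb P\big[f(x')\ne y\text{ for some }x'\text{ with }\|x'-x\|_\infty\le\epsilon\big].$$
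The natural risk is the case $\epsilon=0$. The *gap* is the natural risk of the optimal adversarial classifier minus the Bayes risk.

**Definition 1.** Let $K\ge2$, let $\mu\in\mathbb R^d$, let $\Sigma$ be positive definite, and let $\pi$ be a probability vector with $K$ positive entries. In the $(\mu,\Sigma,\pi)$ *one-vs-rest mixture*, $y\sim\pi$ and $x=(x_1,\dots,x_K)\in\mathbb R^{Kd}$. Given $y$, the blocks are independent, with $x_y\sim\mathcal N(\mu,\Sigma)$ and $x_k\sim\mathcal N(-\mu,\Sigma)$ for $k\ne y$.

Each class thus has its own group of features. For $K=2$, the statistic $(x_1-x_2)/2$ follows the usual binary mixture with covariance $\Sigma/2$. We assume $0<\epsilon<\|\mu\|_\infty$ and set
$$z^*=\arg\min_{\|z\|_\infty\le1}\|\mu-\epsilon z\|_{\Sigma^{-1}},\qquad w=\Sigma^{-1}(\mu-\epsilon z^*),\qquad A=\frac{2\langle w,\mu\rangle}{\|w\|_\Sigma},\qquad B=2\|w\|_\Sigma .$$
The next proposition is a routine extension of the translation argument of Bhagoji et al. (2019) and Dan et al. (2020). It is proved in Appendix A.

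**Proposition 2.** *We have $0<B<A$. Up to null sets, the unique optimal adversarial classifier is $\arg\max_k\{2\langle w,x_k\rangle+\ln\pi_k\}$. Its natural risk is*
$$N(\pi)=1-\sum_i\pi_i\,C_i\Big(\frac{\ln\pi}{B}\Big),\qquad C_i(b)=\mathbb P\big[A+Z_i+b_i>Z_j+b_j\ \ \forall j\ne i\big].\tag{1}$$
*Its adversarial risk is given by the same formula with $A$ replaced by $B$.*

We call $A$ the *natural separation* and $B$ the *robust separation*. The fraction of the margin that the adversary removes is
$$\eta=1-B/A .$$
For $d=1$, $\Sigma=1$ and $\mu>0$ we have $A=2\mu$, $B=2(\mu-\epsilon)$ and $\eta=\epsilon/\mu$. Hence every pair $0<B<A$ occurs. We also allow $B=A$ in (1), which corresponds to no attack.

The risk at the uniform prior is $N_0=1-C_1(0)$, which does not depend on $B$. The classifier with zero biases has risk $N_0$ under every prior, so the Bayes risk never exceeds $N_0$. We say that *balance is worst* if $N(\pi)\le N_0$ for all $\pi$. Throughout,
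$$u=\sqrt{2\ln K}.$$
As $K\to\infty$, the risk $N_0$ tends to $0$ if $A/u$ stays above a constant greater than $1$, and to $1$ if it stays below a constant less than $1$.

## 3. Warm-up: Small Imbalance

The best biases for the scores in (1) would be $\ln\pi/A$. The adversarial classifier uses $\ln\pi/B$, so it acts as if the prior were proportional to $\pi^{A/B}$. Imbalance therefore has two opposite effects: it makes the label easier to predict, and it makes the classifier overreact. The next proposition, proved in Appendix B, compares the two near balance and defines the global threshold.

**Proposition 3.** *Fix $K\ge2$ and $A>0$.*

1. *The uniform prior is a strict local maximum of $N$ if $\eta<\frac12$, and a strict local minimum if $\eta>\frac12$.*
2. *There is a number $B^*=B^*(K,A)\in[A/2,A]$ such that balance is worst if and only if $B\ge B^*$. For $B>B^*$, every nonuniform prior has $N(\pi)<N_0$.*

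We write $\eta^*=1-B^*/A$. In the notation of Mousavi Hosseini et al. (2021, Theorem 4), the condition $\eta>\frac12$ reads $c>d^2$. So the local threshold is the binary one, whatever the number of classes.

## 4. Global Analysis of Class Imbalance for Many Classes

### 4.1 The Critical Separation

Our main theorem, proved in Appendix C, locates $B^*$ for all $K$ and $A$.

**Theorem 4.** *Let $M$ be the median of $A/2$, $u$ and $A$. Then*
$$M-5-2\sqrt{\ln u}\ \le\ B^*\ \le\ M+2 .$$
*In particular, if $K\to\infty$ and $A/u\to\alpha\in(0,\infty)$, then*
$$\eta^*\longrightarrow\begin{cases}0&\alpha\le1,\\ 1-1/\alpha&1\le\alpha\le2,\\ 1/2&\alpha\ge2.\end{cases}$$

Up to the stated error, imbalance can raise the natural risk in exactly two situations. The first is the binary one, $B<A/2$. The second is $B<u$, where the robust separation is too small to serve all $K$ classes. The second situation is invisible near balance. When $\alpha$ is slightly above $1$, it occurs for a weak adversary, even though $N_0\to0$.

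The next theorem, proved in Appendix D, covers small $K$ and gives the rate at which $\eta^*$ vanishes. Let
$$p_0=\mathbb P\big[A/2+Z_0/\sqrt2>Z_k\text{ for }1\le k\le K-2\big],$$
with $p_0=1$ when $K=2$.

**Theorem 5.**

1. *For all $K$ and $A$,*
$$\eta^*\ \ge\ \frac1{2+\ln(1/p_0)}\ \ge\ \frac1{2+\ln\binom K2}.$$
2. *If $A<u-3$, then $\eta^*\le4/(u-3-A)^2$.*
3. *We have $\eta^*=\frac12$ for $K=2$, and $\eta^*<\frac12$ for every $K\ge3$ and every $A$. For $\eta^*<\eta<\frac12$, the function $N$ has at least $K+1$ local maxima on the closed simplex. As $\eta\downarrow\eta^*$, its global maximizers stay bounded away from the uniform prior.*

Parts 1 and 2 give $\eta^*=\Theta(1/\ln K)$, uniformly over $A\le\alpha u$, for each fixed $\alpha<1$. Part 1 also shows that $\eta^*\to\frac12$ as $A\to\infty$ with $K$ fixed.

*Remark.* For two classes, the two peaks grow out of the balanced point. By part 3, with three or more classes the worst prior instead jumps away from it. The same contrast separates the mean-field Ising and Potts models (Wu, 1982).

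### 4.2 The Size of the Effect

In this section, $K\to\infty$ with
$$A=\alpha u,\qquad B=\sigma u,\qquad 0<\sigma\le\alpha\text{ fixed}.$$
Classically, $N_0=K^{-E_0(\alpha)+o(1)}$, where $E_0$ is the error exponent of orthogonal signalling (Gallager, 1968):
$$E_0(\alpha)=(\alpha-1)_+^2\ \text{ for }\alpha\le2,\qquad E_0(\alpha)=\alpha^2/2-1\ \text{ for }\alpha\ge2 .$$
The next theorem, proved in Appendix E, gives the exponent under the worst prior.

**Theorem 6.** *We have $\sup_\pi N(\pi)=K^{-E(\alpha,\sigma)+o(1)}$, where*
$$E(\alpha,\sigma)=\begin{cases}E_0(\alpha)&\text{if }\sigma\ge\max(1,\alpha/2),\\[2pt] \Big(\alpha-\dfrac{1+\sigma^2}{2\sigma}\Big)_+^2&\text{if }\sigma<1\text{ and }2\alpha\sigma<1+3\sigma^2,\\[6pt] 2\sigma(\alpha-\sigma)-1&\text{otherwise.}\end{cases}$$
*If $\alpha>1$ and $\sigma<\max(1,\alpha/2)$, then $E(\alpha,\sigma)<E_0(\alpha)$.*

*Remark.* The proof identifies $E$ as the exponent of Gallager (1965) with its Chernoff parameter restricted to be at most $B$. For $\alpha>1$, the unrestricted optimum is $\max(u,A/2)$. This explains the threshold in Theorem 4.

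The exponent is positive exactly when $\sigma(2\alpha-\sigma)>1$, that is, when $A^2-(A-B)^2>2\ln K$. Below this threshold, the risk need not vanish at all. The following is proved in Appendix F.

**Theorem 7.** *Suppose that $\sigma(2\alpha-\sigma)<1$.*

1. *There are priors within total variation distance $1/\ln K$ of uniform for which $N(\pi)\to1$. If also $\alpha>1$, then the gap tends to $1$ at these priors and to $0$ at the uniform prior.*
2. *Under Zipf's law $\pi_k\propto1/k$, the natural accuracy of the optimal adversarial classifier tends to $\sigma(2\alpha-\sigma)$, and its adversarial accuracy tends to $\sigma^2$.*

Two observations help to interpret this result.

- The hypothesis forces $\sigma<1$, so the adversarial accuracy under the priors of part 1 tends to $0$. The optimal classifier gives up almost all natural accuracy for a vanishing gain in robustness.
- Part 2 shows a loss where robustness is nontrivial. Take $\alpha=1.05$ and $\sigma=0.6$, so that $\eta=3/7<\frac12$. The Bayes accuracy tends to $100\%$ under every prior, and so does the natural accuracy of the adversarial classifier at balance. Under Zipf's law the latter tends to $90\%$, with adversarial accuracy $36\%$.

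## 5. Conclusion

We determined when balanced classes maximize the natural risk of the optimal adversarial classifier in a one-vs-rest Gaussian mixture. The binary rule describes only small imbalance. Globally there is a second threshold, at robust separation about $\sqrt{2\ln K}$, below which a small group of frequent classes can absorb the rest.

Our bounds leave an additive window of order $\sqrt{\ln\ln K}$ for $B^*$, and an asymptotic factor of $4$ in the value of $\inf_A\eta^*$. We have not determined the exact number of peaks, or treated mixtures whose classes are not exchangeable.

# Appendices

We use two published facts.

- **Prékopa (1973).** Integrating some of the variables out of a log-concave function leaves a log-concave function.
- **Sampford (1953).** The function $\lambda=\phi/\Phi$ satisfies $-1<\lambda'<0$.

It follows that $\psi(y):=y+\lambda(y)=-(\ln\lambda)'(y)$ satisfies $0<\psi'<1$.

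## A. Proof of Proposition 2

Since $\epsilon<\|\mu\|_\infty$, we have $w\ne0$. The first-order condition for $z^*$ gives $\langle w,z^*\rangle=\|w\|_1$. Hence $\langle w,\mu\rangle=\|w\|_\Sigma^2+\epsilon\|w\|_1$, and so $0<B<A$.

Consider the attack that subtracts $\epsilon z^*$ from $x_y$ and adds $\epsilon z^*$ to every other block. It produces the $(\mu-\epsilon z^*,\Sigma,\pi)$ mixture. The adversarial risk of any classifier is at least its natural risk on this mixture. The Bayes classifier of this mixture is almost everywhere unique, and equals $f(x)=\arg\max_k\{2\langle w,x_k\rangle+\ln\pi_k\}$.

The attack lowers the true score of $f$, and raises every other score, by the largest possible amount. So it is a worst-case attack on $f$. This proves that $f$ is optimal, and that any optimal classifier agrees with it almost everywhere.

Finally, divide the scores by $B$. On natural data they become $Z_k\pm A/2+\ln\pi_k/B$, with the plus sign for $k=y$. On attacked data, $A$ is replaced by $B$. ∎

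## B. Proof of Proposition 3

The following identity splits the effect of the prior into pairs of classes. For $i\ne j$, let
$$p_{ij}(b)=\mathbb P\Big[\tfrac12(A+b_i+b_j)+Z_0/\sqrt2>Z_k+b_k\ \ \forall k\ne i,j\Big].$$
Note that $p_{ij}=p_{ji}$ and $p_{ij}(0)=p_0$.

**Lemma 8.** *Let $T=A/B$ and $\Delta_{ij}=|\ln(\pi_i/\pi_j)|$. There is a constant $c_A>0$, depending only on $A$, such that*
$$N(\pi)-N_0=c_A\sum_{i<j}\sqrt{\pi_i\pi_j}\;\Delta_{ij}\int_0^T\sinh\Big(\frac{(t-1)\Delta_{ij}}2\Big)\gamma_{ij}(t)\,dt,\tag{2}$$
*where $\gamma_{ij}(t)=e^{-t^2\Delta_{ij}^2/(4A^2)}\,p_{ij}(t\ln\pi/A)$.*

*Proof.* We have $C_i(b)=\int\phi(y-A-b_i)\prod_{k\ne i}\Phi(y-b_k)\,dy$. For $j\ne i$, differentiating and completing the square gives
$$-\partial_jC_i(b)=\int\phi(y-A-b_i)\phi(y-b_j)\prod_{k\ne i,j}\Phi(y-b_k)\,dy=\frac{\phi(0)}{\sqrt2}\,e^{-(A+b_i-b_j)^2/4}\,p_{ij}(b).\tag{3}$$
Adding a constant to all biases leaves $C_i$ unchanged, so $\partial_iC_i=-\sum_{j\ne i}\partial_jC_i$.

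Put $b(t)=t\ln\pi/A$ and $F(t)=1-\sum_i\pi_iC_i(b(t))$. Then $F(0)=N_0$ and $F(T)=N(\pi)$. Consider a pair with $\pi_i\ge\pi_j$, and write $\Delta=\Delta_{ij}$. By (3), its contribution to $F'(t)$ is
$$\frac{\phi(0)}{\sqrt2}\,e^{-A^2/4}\,\frac\Delta A\,\gamma_{ij}(t)\big(\pi_je^{t\Delta/2}-\pi_ie^{-t\Delta/2}\big).$$
The last factor equals $2\sqrt{\pi_i\pi_j}\sinh((t-1)\Delta/2)$. Integrating over $t$ proves (2). ∎

As $\pi$ tends to the uniform prior, (2) gives
$$N(\pi)-N_0=\frac{c_A\,p_0}{2K}\Big(\frac{T^2}2-T+o(1)\Big)\sum_{i<j}\Delta_{ij}^2,\tag{4}$$
uniformly for bounded $T$. Since $T=1/(1-\eta)$, this proves part 1.

When $\Delta_{ij}>0$, the integrand in (2) is negative for $t<1$ and positive for $t>1$. So for nonuniform $\pi$, the risk $N(\pi)$ is less than $N_0$ at $T=1$, and it is continuous and strictly increasing in $T\ge1$. By part 1, balance is not worst for $T>2$. The values of $T\ge1$ for which balance is worst therefore form a closed interval $[1,T^*]$ with $T^*\le2$. Taking $B^*=A/T^*$ proves part 2. ∎

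## C. Proof of Theorem 4

Both bounds are governed by the same probability distribution. Let $Y$ have density proportional to
$$\phi(y-A)\,\phi(y)\,\Phi(y)^{K-2},$$
and let $m=\mathbb EY$.

**Lemma 9.** *We have $m\ge u-3$ and $\mathbb E\psi(Y)\le\max(A/2,u)+\frac32$. If $K\ge3$, then $m>A/2$.*

*Proof.* Write the density as $e^{-V}$. Then $V'(y)=2y-A-(K-2)\lambda(y)$ and $V''\ge2$. The identity $\mathbb EV'(Y)=0$ proves the last claim.

Let $y_0$ be the zero of $V'$. Integration by parts gives
$$1=\mathbb E[(Y-y_0)V'(Y)]\ge2\,\mathbb E(Y-y_0)^2,$$
so $\mathbb E|Y-y_0|<0.71$.

Put $y_1=\max(A/2,u)+\frac12$, so that $y_1>1.67$. Since $\lambda\le2\phi$ on $[0,\infty)$ and $K\phi(u)=\phi(0)$, we have $V'(y_1)\ge1-2\phi(0)>0$. Hence $y_0<y_1$. Also $\lambda(y_1)\le2\phi(1.67)<0.2$. Since $\psi$ is increasing and $1$-Lipschitz,
$$\mathbb E\psi(Y)\le\psi(y_1)+0.71\le\max(A/2,u)+\tfrac32 .$$

It remains to show $y_0\ge u-2$. Since $V'(0)<0$, this holds if $u\le2$. Otherwise $K\ge8$, and with $v=u-2$ we have
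$$(K-2)\lambda(v)\ge\tfrac34K\phi(u-2)=\tfrac34\phi(0)\,e^{2+2v}>2v .$$
Thus $V'(v)<0$, as required. ∎

### C.1 The Upper Bound

Since $B^*\le A$ and $M=\min(A,\max(A/2,u))$, it suffices to show that balance is worst whenever $B\ge\max(A/2,u)+2$.

Let $b=\ln\pi/B$ and $X\sim\mathcal N(A,1)$. Since $(\ln\Phi)'=\lambda$,
$$C_i(b)=\mathbb E\prod_{j\ne i}\Phi(X+b_i-b_j)=\mathbb E\Big[\Phi(X)^{K-1}\exp\Big(-\sum_{j\ne i}\int_0^{b_j-b_i}\lambda(X-\tau)\,d\tau\Big)\Big].$$
Define $h(\tau)=\mathbb E[\Phi(X)^{K-1}\lambda(X-\tau)]$. Using $e^{-t}\ge1-t$, we obtain
$$N(\pi)-N_0\le\sum_{i\ne j}\pi_i\int_0^{b_j-b_i}h(\tau)\,d\tau .$$
If $\delta=b_j-b_i>0$, then $\pi_j=e^{B\delta}\pi_i$. The two terms of this pair therefore add up to
$$\pi_i\Big(\int_0^\delta h(\tau)\,d\tau-e^{B\delta}\int_0^\delta h(-\tau)\,d\tau\Big).\tag{5}$$
We show that (5) is negative.

The function $h$ is log-concave, by Prékopa's theorem. Since $\psi'<1$, each function $\tau\mapsto e^{\tau^2/2}\lambda(y-\tau)$ is log-convex. Hence so is their mixture $e^{\tau^2/2}h(\tau)$. By Lemma 9,
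$$(\ln h)'(0)=\mathbb E\psi(Y)\le\bar m:=\max(A/2,u)+\tfrac32 .$$
The two tangent-line inequalities at $0$ now give, for $\tau\ge0$,
$$h(\tau)\le h(0)\,e^{\bar m\tau},\qquad h(-\tau)\ge h(0)\,e^{-\bar m\tau-\tau^2/2}.$$

Put $J=\int_0^\delta e^{-\bar m\tau}d\tau$. The first integral in (5) is at most $h(0)\,e^{\bar m\delta}J$. Under the probability density $e^{-\bar m\tau}/J$ on $[0,\delta]$, we have $\mathbb E\tau^2\le\delta\,\mathbb E\tau\le\delta/\bar m$. By Jensen's inequality, the second integral in (5) is at least $h(0)\,e^{-\delta/(2\bar m)}J$. So (5) is negative whenever $B>\bar m+1/(2\bar m)$. This holds because $B\ge\bar m+\frac12$ and $\bar m>1$. ∎

### C.2 The Lower Bound

It is enough to make a single class more frequent than the others.

**Lemma 10.** *Let $0<B<A$, $b>0$ and $\kappa\le m-b$. Suppose that*
$$I:=\int_0^b\big(1-e^{Av-(A-B)b}\big)e^{-\kappa v}\,dv\ \ge\ 0 .$$
*Then the prior $\pi\propto(e^{Bb},1,\dots,1)$ satisfies $N(\pi)>N_0$.*

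*Proof.* Move the bias vector $(\tau,0,\dots,0)$ from $\tau=0$ to $\tau=b$, and define
$$g(\tau)=(K-1)\int\phi(y-A)\phi(y-\tau)\Phi(y)^{K-2}\,dy=g(0)\,\mathbb E\,e^{\tau Y-\tau^2/2}.$$
By (3), $\sum_{j\ge2}C_j$ has derivative $-g(\tau)$, and $C_1$ has derivative $e^{-A\tau}g(\tau)$. Therefore
$$N(\pi)-N_0=\frac1{e^{Bb}+K-1}\int_0^b\big(1-e^{Bb-A\tau}\big)g(\tau)\,d\tau .$$

Cumulant generating functions are convex, so $(\ln g)'(\tau)\ge m-\tau>\kappa$ on $[0,b)$. Thus $g(\tau)e^{-\kappa\tau}$ is strictly increasing there. The factor $1-e^{Bb-A\tau}$ changes sign once, from negative to positive, at $\tau_0=Bb/A$. The integral is therefore strictly larger than
$$g(\tau_0)e^{-\kappa\tau_0}\int_0^b\big(1-e^{Bb-A\tau}\big)e^{\kappa\tau}\,d\tau=g(\tau_0)\,e^{\kappa(b-\tau_0)}\,I\ \ge\ 0,$$
where we substituted $v=b-\tau$. ∎

We know that $B^*\ge A/2$, and $M=\max(A/2,\min(A,u))$. So it suffices to show that balance is not worst when
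$$0<B\le\min(A,u)-5-2\sqrt{\ln u}.$$
Take $b=1+\sqrt{\ln u}$ and $\kappa=\min(A,u)-3-b$. Then $\kappa\le m-b$ by Lemma 9, and $B+b\le\kappa\le\min(A,u)$. Using $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, we get
$$I\ \ge\ \frac b{1+\kappa b}-b\,e^{-(\kappa-B)b}\ \ge\ b\Big(\frac1{1+ub}-e^{-b^2}\Big).$$
Since $b^2\ge b+\ln u$ and $u>1$, we have $e^{b^2}\ge ue^b>1+ub$. Hence $I>0$, and Lemma 10 applies. The limit of $\eta^*$ follows on dividing both bounds for $B^*$ by $A$. ∎

## D. Proof of Theorem 5

**Part 1.** Put $q=\ln(1/p_0)$ and $T=(q+2)/(q+1)\in(1,2]$. This corresponds to $\eta=1/(q+2)$. We show that each integral in (2) with $\Delta=\Delta_{ij}>0$ is negative.

The event defining $p(t)=p_{ij}(t\ln\pi/A)$ is jointly convex in $t$ and the Gaussian variables. So $p$ is log-concave, by Prékopa's theorem. Since $p\le1$,
$$t\,(\ln p)'(t)\le\ln p(t)-\ln p(0)\le q .$$
Hence $\gamma_{ij}(t)\,t^{-q}$ is strictly decreasing. The hyperbolic sine in (2) changes sign only at $t=1$, so the integral is less than $\gamma_{ij}(1)$ times
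$$\int_0^T\sinh\Big(\frac{(t-1)\Delta}2\Big)t^q\,dt=\int_0^1\sinh\Big(\frac{v\Delta}2\Big)\Big[(1+v)^q\,\mathbb 1\{v<T-1\}-(1-v)^q\Big]dv .$$
The bracket is nonnegative for $v<T-1$ and nonpositive afterwards, and $\sinh(v\Delta/2)/v$ is increasing. The last integral is therefore at most a positive multiple of
$$\int_0^T(t-1)\,t^q\,dt=T^{q+1}\Big(\frac T{q+2}-\frac1{q+1}\Big)=0 .$$
This proves the first inequality.

For the second, $Z_0/\sqrt2$ has the law of $(Z_{K-1}+Z_K)/2$. So $p_0$ is at least the probability that $Z_{K-1}$ and $Z_K$ are the two largest of $Z_1,\dots,Z_K$, which is $1/\binom K2$.

**Part 2.** In Lemma 10, take $b=(u-3-A)/2$ and $\kappa=A+b$. Then $\kappa\le m-b$ by Lemma 9. The integrand of $I$ is negative for $v>b$, so extending the integral to $[0,\infty)$ gives
$$I\ \ge\ \frac1{A+b}-\frac{e^{-\eta Ab}}b .$$
If $\eta\ge1/b^2$, then $e^{\eta Ab}\ge1+A/b$, and so $I\ge0$. Hence $\eta^*\le1/b^2$.

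**Part 3.** For $K=2$, part 1 and Proposition 3 give $\eta^*=\frac12$.

For $K\ge3$, take $B=\kappa=A/2$ and $b=m-A/2$, which is positive by Lemma 9. Then
$$I=\int_0^b\big(e^{-Av/2}-e^{-A(b-v)/2}\big)\,dv=0 .$$
By Lemma 10, balance is not worst at $\eta=\frac12$. Hence $\eta^*<\frac12$.

With the convention $\ln0=-\infty$, formula (1) extends continuously to the closed simplex, because ties between finite scores have probability zero. Let $\eta^*<\eta<\frac12$. Then $N$ has a nonuniform global maximizer, and permuting its entries gives at least $K$ of them. The uniform prior is a further local maximum, by Proposition 3.

Finally, (4) gives a single neighbourhood of the uniform prior on which $N\le N_0$ for all $\eta$ close to $\eta^*$. For such $\eta>\eta^*$, the global maximizers lie outside this neighbourhood. ∎

## E. Proof of Theorem 6

**Upper bound.** We follow Gallager (1965). Fix $\rho\in[0,1]$ and $s\in[0,\sigma]$, and put $\theta=su$ and $b=\ln\pi/B$. Condition on $Z_i$, and apply the union bound, the Chernoff bound and $\min(1,t)\le t^\rho$. This gives
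$$1-C_i(b)\le\mathbb E\Big(\sum_je^{\theta^2/2+\theta(b_j-b_i-A-Z_i)}\Big)^\rho=e^{\rho(1+\rho)\theta^2/2-\rho\theta A}\;\pi_i^{-\rho\theta/B}\Big(\sum_j\pi_j^{\theta/B}\Big)^\rho .$$
Since $\theta\le B$, concavity gives $\sum_j\pi_j^{\theta/B}\le K^{1-\theta/B}$ and $\sum_i\pi_i^{1-\rho\theta/B}\le K^{\rho\theta/B}$. Hence every prior satisfies
$$N(\pi)\le K^{-U},\qquad U=2\rho s\alpha-\rho(1+\rho)s^2-\rho .\tag{6}$$

**Lower bound.** Let $0<r\le1$, $\xi\ge1$, $z_1\ge0$ and $z_2\ge r$ satisfy
$$z_1+z_2+\frac{\xi-r^2}{2\sigma}\ \ge\ \alpha .\tag{7}$$
We claim that
$$\sup_\pi N(\pi)\ge K^{-L-o(1)},\qquad L=\xi-1+z_1^2+z_2^2-r^2 .\tag{8}$$
By decreasing $r$ slightly and using the continuity of $L$, we may assume that $r<1$ and that (7) is strict.

Give weight $1/n$ to each of $n=\lceil K^{r^2}\rceil$ *frequent* classes, give weight $K^{-\xi}$ to each remaining *rare* class, and normalize. The rare classes have total probability $K^{1-\xi+o(1)}$. The bias of a frequent class exceeds that of a rare class by $\big((\xi-r^2)/(2\sigma)+o(1)\big)u$.

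By (7), for large $K$ a rare label $y$ is misclassified whenever $Z_y\le-z_1u$ and some frequent class has $Z_j\ge z_2u$. These two events are independent. The first has probability $K^{-z_1^2+o(1)}$. The second has probability at least
$$(1-e^{-1})\min\big(1,\,n\Phi(-z_2u)\big)=K^{r^2-z_2^2+o(1)} .$$
This proves (8).

**Matching the bounds.** Put $s^*=\max(1,\alpha/2)$ and $v=\alpha-(1+\sigma^2)/(2\sigma)$. The table gives a choice of parameters for each of the three cases of the theorem.

| Case | $s$ | $\rho$ | $r$ | $\xi$ | $z_1$ | $z_2$ | $U=L$ |
|---|---|---|---|---|---|---|---|
| $\sigma\ge s^*$ | $s^*$ | $\alpha/s^*-1$ | $1$ | $1$ | $\alpha-s^*$ | $s^*$ | $E_0(\alpha)$ |
| $\sigma<1$ and $v<\sigma$ | $\sigma$ | $v_+/\sigma$ | $\sigma$ | $1$ | $v_+$ | $\sigma$ | $v_+^2$ |
| otherwise | $\sigma$ | $1$ | $\min(\sigma,1)$ | $r^2+2\sigma(\alpha-2\sigma)$ | $\sigma$ | $\sigma$ | $2\sigma(\alpha-\sigma)-1$ |

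In the last row, either $\sigma<1$ and $v\ge\sigma$, or $1\le\sigma<\alpha/2$. Both imply $\xi\ge1$. The other constraints and the last column follow by substitution in (6), (7) and (8).

**Strictness.** Let $\alpha>1$ and $\sigma<s^*$. If $\alpha\le2$, then $\sigma<1$ and $v<\alpha-1$. Now $E$ equals $v_+^2$ in the second row, and $2\sigma v-\sigma^2\le v^2$ with $v>0$ in the third. In both cases $E<(\alpha-1)^2$.

If $\alpha>2$, then the second row gives $E<1<E_0(\alpha)$. The third gives $E=E_0(\alpha)-2(\alpha/2-\sigma)^2<E_0(\alpha)$. ∎

## F. Proof of Theorem 7

Since $\sigma^2\le\sigma(2\alpha-\sigma)$, we have $\sigma<1$. Let $n=\lceil K^{\sigma^2}\rceil$. The maximum of $n$, or of $n-1$, independent standard Gaussians is $(\sigma+o(1))u$ in probability.

**Part 1.** Mix the uniform prior with the uniform distribution on the first $n$ classes, giving the latter weight $1/\ln K$. With probability tending to one, $y>n$. The bias of each of the first $n$ classes exceeds that of the others by $\big((1-\sigma^2)/(2\sigma)+o(1)\big)u$.

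Measure scores relative to the bias of the true class. In probability, the true score is $(\alpha+o(1))u$, and the best score among the first $n$ classes is
$$\Big(\frac{1+\sigma^2}{2\sigma}+o(1)\Big)u .$$
The hypothesis says that $\alpha<(1+\sigma^2)/(2\sigma)$, so $N(\pi)\to1$. If $\alpha>1$, then $N_0\to0$. Since the Bayes risk is at most $N_0$ under every prior, both claims about the gap follow.

**Part 2.** We may take the biases to be $b_k=-\ln k/B$. The Chernoff bound with parameter $B$ gives
$$\mathbb P\Big[\max_k(Z_k+b_k)>t\Big]\le(1+\ln K)\,e^{B^2/2-Bt}.$$
So the best competing score is at most $(\sigma/2+o(1))u$ in probability. The classes $k\le n$ with $k\ne y$ attain this value, because their biases are at least $-(\sigma/2+o(1))u$.

Under Zipf's law, $\zeta=\ln y/\ln K$ converges in law to the uniform distribution on $[0,1]$. The true score is $(\alpha-\zeta/(2\sigma)+o(1))u$. Outside an event of vanishing probability, the prediction is therefore correct exactly when $\zeta<\sigma(2\alpha-\sigma)$. This gives the natural accuracy. By Proposition 2, replacing $\alpha$ by $\sigma$ gives the adversarial accuracy $\sigma^2$. ∎
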